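# Strong Approximation and Exact Penalty Conditions for Model Selection in Regression with Binomial Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** For binomial regression with a fixed number of nonrandom covariates, we couple the maximum likelihood estimators and likelihood ratios of all correct models with those of a Gaussian linear model, with errors that vanish almost surely. We assume a smooth link, diverging information, a third-moment condition on the design, and a compact parameter set unless the link is log-concave. No relation among the eigenvalues of the information matrix is needed. If no single observation carries too much information, the coupling yields exact conditions for strong consistency of a criterion with a nondecreasing penalty $c_n>0$ per parameter. When the information grows linearly and some variable is redundant, $c_n=\log\log n+\kappa\log\log\log n$ is strongly consistent if and only if $\kappa>3/2$. For bounded covariates and group sizes, and an inverse link with positive derivative, we find all such penalties that are strongly consistent at every interior parameter value.

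*Key words and phrases:* Generalized linear models, integral test, maximum likelihood estimator, model selection, strong approximation, strong consistency.

## 1. Introduction

A penalized likelihood criterion is strongly consistent if, with probability one, it selects the simplest correct model from some sample size on. The penalty must exceed the gain from a redundant variable and stay below the gain from a relevant one. Hannan and Quinn (1979) showed that the first requirement involves the scale $\log\log n$ in autoregression, and Suzuki (2010) studied the same question in linear regression. The law of the iterated logarithm (LIL) on which these results rest does not decide the boundary cases.

This paper determines the boundary for binomial regression, under the conditions of Section 3. We prove that the likelihood ratio of each correct model differs from a Gaussian quadratic form by $o(1)$ almost surely, and we approximate the maximum likelihood estimator (MLE) in the same way. Consequently the gain from a redundant variable is governed by a Brownian motion whose clock $V_n$ is the information about that variable. Let $c_n$ be a nondecreasing penalty per parameter, of smaller order than the least information eigenvalue. We show that it is strongly consistent if and only if
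$$\sum_n c_n^{1/2}e^{-c_n}\log(V_n/V_{n-1})<\infty$$
for each redundant variable. For bounded designs we also show that the order restriction on $c_n$ is necessary for consistency at all parameter values.

The closest earlier study is Qian and Wu (2006), which extends the logistic case of Qian and Field (2002). They assume that every information eigenvalue is of exact order $n$. They obtain an LIL for the MLE with an unspecified constant, a bound $O(\log\log n)$ for the likelihood ratio, and strong consistency for penalties of order strictly between $\log\log n$ and $n$. Yang, Song and Zhang (2021) reach the same conclusions for other exponential families and for dependent responses, again with linearly growing information. For the binomial model with independent responses, we replace these orders of magnitude by exact upper and lower classes, and we remove the linear growth assumption.

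Divergence of the least eigenvalue is the condition used for strong consistency of estimators by Lai, Robbins and Wei (1979) and Chen, Hu and Ying (1999). An $o(1)$ approximation in this generality is more delicate, because the fluctuations in a well-observed direction can exceed the total information in a poorly observed one. The invariance principle of Hafouta (2020) for nonstationary random vectors, for example, assumes a bounded eigenvalue ratio. We separate the scales by ridge regularization, and then couple all scales at once by combining Gaussian smoothing, as in Yurinskii (1977), with the coupling theorem of Goldstein (1979). The Brownian clock comes from the orthogonality of least squares increments exploited by Lai, Robbins and Wei (1979).

Section 2 introduces the models and criteria. Section 3 gives the conditions and results, Section 4 the proofs, and Section 5 a discussion. The Appendix proves the lemmas and verifies the conditions in the main cases.

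## 2. Binomial Regression Models and Model Selection

Let $x_1,x_2,\ldots\in\mathbb R^p$ be nonrandom, with $p$ fixed. The responses $y_i$ are independent, and $m_iy_i$ is binomial with $m_i$ trials and success probability $h(\eta_i)$, where $\eta_i=x_i^t\beta_0$ and $h$ is the inverse link. Up to a constant, the log-likelihood is
$$\ell_n(\beta)=\sum_{i\le n}m_i\big[y_i\log h(x_i^t\beta)+(1-y_i)\log\{1-h(x_i^t\beta)\}\big].$$
Put $a=h'/\{h(1-h)\}$, $w=ah'$ and $w_i=w(\eta_i)$. Then
$$\nabla\ell_n(\beta)=\sum_{i\le n}m_i\,a(x_i^t\beta)\{y_i-h(x_i^t\beta)\}x_i. \tag{1}$$
The Fisher information and the Gram matrix are
$$I_n=\sum_{i\le n}m_iw_ix_ix_i^t,\qquad J_n=\sum_{i\le n}m_ix_ix_i^t,$$
and $\lambda_n$ is the least eigenvalue of $I_n$.

Every subset $\alpha$ of $\{1,\ldots,p\}$ is a candidate model, and $p_\alpha$ is its size. An argument or subscript $\alpha$ indicates the corresponding subvector or principal submatrix. The model is *correct* if it contains $\alpha_0=\{j:\beta_{0j}\ne0\}$, and *wrong* otherwise. Given a parameter set $\Theta\subset\mathbb R^p$, let $\hat\ell_n(\alpha)$ be the supremum of $\ell_n$ over the points of $\Theta$ that vanish outside $\alpha$. Let $\hat\beta_n(\alpha)$ be any maximizer. We consider the criterion
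$$S_n(\alpha)=-\hat\ell_n(\alpha)+p_\alpha c_n. \tag{2}$$
Throughout, $c_n$ is nonrandom, positive and nondecreasing. AIC has $c_n=1$ and BIC has $c_n=(\log n)/2$. The criterion is *strongly consistent at* $\beta_0$ if, almost surely, $\alpha_0$ is its unique minimizer for all large $n$.

For $j\notin\alpha$, the information about variable $j$ after adjustment for $\alpha$ is
$$V_n(\alpha,j)=\min_b\sum_{i\le n}m_iw_i(x_{ij}-b^tx_{i\alpha})^2 .$$
This is the reciprocal of the diagonal entry of $I_n(\alpha\cup\{j\})^{-1}$ belonging to $j$. It is at least $\lambda_n$, nondecreasing in $n$, and nonincreasing in $\alpha$.

## 3. Conditions and Main Results

We use the following conditions. In (A.4) and (A.5), $d$ is a constant, and the inequality is required for all unit vectors $\theta$ once $n$ is large enough.

**(A.1)** The function $h:\mathbb R\to(0,1)$ is nondecreasing and twice continuously differentiable. Either $\sup_i\|x_i\|<\infty$, or $(\log h)''$ and $\{\log(1-h)\}''$ are bounded on $\mathbb R$.

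**(A.2)** The set $\Theta$ is closed and has $\beta_0$ as an interior point. Either $\Theta$ is bounded, or $\log h$ and $\log(1-h)$ are concave.

**(A.3)** $\lambda_n\to\infty$.

**(A.4)** $\sum_{i\le n}m_i(|\theta^tx_i|^2+|\theta^tx_i|^3)\le d\,\theta^tI_n\theta$.

**(A.5)** $m_nw_n(\theta^tx_n)^2\le d\,\theta^tI_n\theta/\log\log(\theta^tI_n\theta)$.

Conditions (A.4) and (A.5) compare each direction only with its own information. The Appendix verifies the following.

1. If $h'>0$ and the covariates are bounded, (A.4) is automatic.
2. If the $m_i$ are bounded, (A.5) follows from (A.1), (A.3) and (A.4).
3. The hypotheses of Theorem 1 of Qian and Wu (2006) imply (A.1) and (A.3)–(A.5). Their theorem concerns a local maximizer, which is covered by taking $\Theta$ to be a closed ball about $\beta_0$.
4. With $\Theta=\mathbb R^p$, the logit and probit links always satisfy (A.1) and (A.2). The log-log and complementary log-log links do so when the covariates are bounded.

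We enlarge the probability space when necessary. All series start at an index beyond which their terms are defined.

**Theorem 1.** *Assume (A.1)–(A.4). There are independent $N(0,1)$ variables $g_i$ such that, with $G_n=\sum_{i\le n}(m_iw_i)^{1/2}g_ix_i$, the following holds almost surely for every correct model $\alpha$. The MLE exists for all large $n$,*
$$\big\|I_n(\alpha)^{4/7}\{\hat\beta_n(\alpha)-\beta_0(\alpha)-I_n(\alpha)^{-1}G_n(\alpha)\}\big\|\to0, \tag{3}$$
*and*
$$2\{\hat\ell_n(\alpha)-\ell_n(\beta_0)\}=G_n(\alpha)^tI_n(\alpha)^{-1}G_n(\alpha)+O(\lambda_n^{-1/15}). \tag{4}$$

Since $4/7>1/2$, the error in each eigendirection is smaller than the standard deviation by a power of that direction's eigenvalue. The error in (4) vanishes however slowly $\lambda_n$ grows.

**Theorem 2.** *Assume (A.1)–(A.4) and let $\alpha$ be correct. Define $(Q_n,V_n)$ in either of the following ways:*

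*(i) $Q_n=2\{\hat\ell_n(\alpha\cup\{j\})-\hat\ell_n(\alpha)\}$ and $V_n=V_n(\alpha,j)$, where $j\notin\alpha$;*

*(ii) $Q_n=V_n[b^t\{\hat\beta_n(\alpha)-\beta_0(\alpha)\}]^2$ and $V_n=1/\{b^tI_n(\alpha)^{-1}b\}$, where $b\ne0$ is fixed.*

*Then there is a standard Brownian motion $W$ with*
$$Q_n=W(V_n)^2/V_n+o(1)\quad a.s. \tag{5}$$
*If*
$$\sum_nc_n^{1/2}e^{-c_n}\min\{\log(V_n/V_{n-1}),\,1/c_n\} \tag{6}$$
*converges, then $Q_n<2c_n$ for all large $n$ almost surely. If it diverges, then $Q_n>2c_n$ infinitely often almost surely. Under (A.5), the series (6) converges if and only if*
$$\sum_nc_n^{1/2}e^{-c_n}\log(V_n/V_{n-1})<\infty. \tag{7}$$

Under (A.5), the choices $c_n=(1\pm\epsilon)\log\log V_n$ give $\limsup Q_n/(2\log\log V_n)=1$ almost surely. Theorem 2 thus refines the LIL for the MLE and for the likelihood ratio.

**Theorem 3.** *Assume (A.1)–(A.4). For every wrong model $\alpha$,*
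$$\liminf_{n\to\infty}\lambda_n^{-1}\{\hat\ell_n(\alpha\cup\alpha_0)-\hat\ell_n(\alpha)\}>0\quad a.s.$$

Qian and Wu (2006) assume a separation of this kind, in their condition (C.14). Theorems 2 and 3 lead to the exact condition on the penalty.

**Theorem 4.** *Assume (A.1)–(A.5) and $c_n=o(\lambda_n)$. The criterion (2) is strongly consistent at $\beta_0$ if and only if (7) holds with $V_n=V_n(\alpha_0,j)$ for every $j\notin\alpha_0$. Otherwise, almost surely, $\alpha_0$ fails to minimize (2) for infinitely many $n$.*

*If moreover all eigenvalues of $I_n$ are of exact order $n$ and $p_{\alpha_0}<p$, the condition is*
$$\sum_nn^{-1}c_n^{1/2}e^{-c_n}<\infty. \tag{8}$$

**Proof.** Suppose the series converge. For correct $\alpha$ and $j\notin\alpha$ we have $V_n(\alpha,j)\le V_n(\alpha_0,j)$, so (7) holds for $V_n(\alpha,j)$ by Lemma 7(b) below. Theorem 2 gives $S_n(\alpha\cup\{j\})>S_n(\alpha)$ for all large $n$. Adding variables one at a time, we see that $\alpha_0$ eventually beats every other correct model. If $\alpha$ is wrong, Theorem 3 and $c_n=o(\lambda_n)$ give $S_n(\alpha)>S_n(\alpha\cup\alpha_0)\ge S_n(\alpha_0)$ eventually.

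If the series diverges for some $j$, Theorem 2 gives $S_n(\alpha_0\cup\{j\})<S_n(\alpha_0)$ infinitely often. Finally, (8) follows by applying Lemma 7(b), in both directions, to $V_n(\alpha_0,j)$ and $n$. ∎

For $c_n=\log\log n+\kappa\log\log\log n$, the terms of (8) are of order $\{n\log n\,(\log\log n)^{\kappa-1/2}\}^{-1}$. Hence (8) holds exactly when $\kappa>3/2$. In particular, it fails for $c_n=\log\log n$.

For bounded designs the answer needs no growth assumption and does not involve the link.

**Theorem 5.** *Let $x_i$ and $m_i$ be bounded, and let $h:\mathbb R\to(0,1)$ be twice continuously differentiable with $h'>0$. Let $\Theta$ satisfy (A.2) with $\beta_0=0$. Then (2) is strongly consistent at every interior point of $\Theta$ if and only if*
$$c_n=o\{\lambda_{\min}(J_n)\}\qquad\text{and}\qquad\sum_nc_n^{1/2}e^{-c_n}\frac{m_n\|x_n\|^2}{\operatorname{tr}J_n}<\infty. \tag{9}$$

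## 4. Proof of the Results

We write $K$ for nonrandom constants and $C$ for almost surely finite random constants. Both may change from line to line.

In Lemmas 1–5 and the proofs of Theorems 1 and 3 we take $m_i=1$. To justify this, split each observation into its Bernoulli trials. Within a group, both sides of (A.4) are affine in the number of trials used, so (A.3) and (A.4) persist. The original statistics form a subsequence of the new ones. The variable $g_i$ of a group is the normalized sum of the Gaussian variables of its trials.

Let $r$ be the diameter of $\Theta$ if $\Theta$ is bounded, and $r=1$ otherwise. If the covariates are bounded, let $T$ be a compact interval containing every $x_i^t\beta$ with $\|\beta-\beta_0\|\le r+1$. Otherwise let $T=\mathbb R$. Put
$$\varepsilon_i=y_i-h(\eta_i),\qquad \xi_i=a(\eta_i)\varepsilon_i,\qquad U_n=\sum_{i\le n}\xi_ix_i,$$
so that $E\xi_i^2=w_i$. We call variables $e_i$ *uniformly sub-Gaussian* if $\sup_iE\exp(e_i^2/K)<\infty$ for some $K$.

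**Lemma 1.** *Under (A.1), the $\xi_i$ are uniformly sub-Gaussian. There is a constant $L$ such that, on $T$, $w\le L$, the functions $h,a,w$ are $L$-Lipschitz, and*
$$|a(t)\{h(t)-h(s)\}-w(s)(t-s)|\le L(t-s)^2. \tag{10}$$

For integers $n,j\ge0$ define
$$R_{nj}=(J_n+2^j)^{-1},\qquad t_{nj}=2^j\operatorname{tr}R_{nj}\in(0,p],\qquad A_{nj}=X_nR_{nj}.$$
Here $2^j$ stands for that multiple of the identity, and $X_nv=(x_1^tv,\ldots,x_n^tv,0,\ldots)$. We write $\|\cdot\|_q$ for the $\ell^q$ norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 2.** *For any sequence of vectors $x_i$,*
$$\|A_{nj}-A_{n'j}\|_F^2\le2^{-j}|t_{nj}-t_{n'j}|. \tag{11}$$
*If $e=(e_i)$ has independent, centered, uniformly sub-Gaussian entries and $0<\delta^2\le p$, then*
$$E\sup_{n,n':\,|t_{nj}-t_{n'j}|\le\delta^2}\|(A_{nj}-A_{n'j})^te\|\le K2^{-j/2}\delta\{1+\log(p/\delta^2)\}^{1/2}. \tag{12}$$

If $\theta$ is a unit eigenvector of $J_n$ with eigenvalue $\mu\in[2^j,2^{j+1})$, then
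$$\theta=(\mu+2^j)R_{nj}\theta,\qquad\text{so}\qquad|\theta^tv|\le2\mu\|R_{nj}v\|\ \text{ for all }v. \tag{13}$$

Under (A.1), (A.3) and (A.4), choose $n_0$ so that, for $n\ge n_0$, (A.4) holds and all eigenvalues of $I_n$ and $J_n$ exceed $3$. Then $d^{-1}J_n\le I_n\le LJ_n$. The map $t\mapsto t^{6/7}$ is operator monotone (Bhatia (1997, Chapter V)). Hence, for $s=\pm3/7$, the norms $\|I_n^sv\|$ and $\|J_n^sv\|$ are equivalent uniformly in $n\ge n_0$. Write
$$|v|_n=\|I_n^{3/7}v\|.$$
By (A.4), a unit eigenvector $\theta$ of $J_n$ with eigenvalue $\mu$ satisfies $\|X_n\theta\|_3\le K\mu^{1/3}$. Expanding in eigenvectors gives, for $n\ge n_0$,
$$\|X_nv\|_3\le K\lambda_n^{-2/21}|v|_n,\qquad\|A_{nj}v\|_3\le K2^{-2j/3}\|v\|. \tag{14}$$

**Lemma 3.** *Let $\xi_i$ be independent and centered, with variances $w_i$ and $\sup_iE|\xi_i|^3<\infty$. Let $b_k=(b_{ki})_i$, $k\ge1$, be finitely supported sequences with $\sum_k\|b_k\|_3^2<\infty$. Then there are independent $N(0,1)$ variables $g_i$ such that*
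$$\sum_ib_{ki}(\xi_i-w_i^{1/2}g_i)=O\{(\log k)^{1/2}\}\quad a.s.\ \text{as }k\to\infty.$$

**Lemma 4.** *Under (A.1), (A.3) and (A.4), the $g_i$ can be chosen so that, for every $\alpha$,*
$$\|I_n(\alpha)^{-3/7}\{U_n(\alpha)-G_n(\alpha)\}\|\to0\quad a.s. \tag{15}$$
*For every fixed matrix $B$ with orthonormal columns,*
$$\|(B^tI_nB)^{-4/7}B^tG_n\|=O(\lambda_n^{-1/15})\quad a.s. \tag{16}$$

**Lemma 5.** *Assume (A.1), (A.3) and (A.4), and put*
$$M_n(\Delta,v)=\sum_{i\le n}\varepsilon_i\{a(\eta_i+x_i^t\Delta)-a(\eta_i)\}x_i^tv.$$
*Almost surely, for all $n\ge n_0$, $\|\Delta\|\le r+1$ and $v\in\mathbb R^p$,*
$$|M_n(\Delta,v)|\le C\lambda_n^{-1/7}(1+|\Delta|_n)^{4/3}|v|_n.$$

**Lemma 6.** *Let $V_n>0$ be nondecreasing and unbounded, and let $c_n\ge1$. The probability that $W(V_n)^2>2c_nV_n$ infinitely often is $0$ if (6) converges and $1$ if it diverges.*

**Lemma 7.** *(a) Under (A.3) and (A.5), for $V_n$ as in Theorem 2, convergence of (6) is equivalent to (7).*

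*(b) Let $V_n$ and $V_n'$ be positive and nondecreasing, with $V_n\to\infty$ and $V_n'=O(V_n)$. If (7) holds for $V_n$, it holds for $V_n'$.*

The lemmas are proved in the Appendix. Lemma 6 is a version of the classical Kolmogorov test along a sequence of times.

**Proof of Theorem 1.** Take the $g_i$ of Lemma 4. The conditions pass to every correct submodel, whose least information eigenvalue is at least $\lambda_n$. It therefore suffices to treat the full model. We work on the event where Lemmas 4 and 5 hold, with $n$ large.

*Step 1: local expansion.* Let $E_n=\{\Delta:|\Delta|_n\le1\}$. Its Euclidean radius tends to zero, so $\beta_0+E_n\subset\Theta$. By (1), (10), Hölder's inequality, (14) and Lemma 5, for $\Delta\in E_n$ and all $v$,
$$\begin{aligned}|v^t\{\nabla\ell_n(\beta_0+\Delta)-U_n+I_n\Delta\}|&\le|M_n(\Delta,v)|+L\|X_n\Delta\|_3^2\|X_nv\|_3\\&\le C\lambda_n^{-1/7}|v|_n.\end{aligned} \tag{17}$$
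Put $\Delta^*=I_n^{-1}U_n$. Then $|\Delta^*|_n\to0$ by (15) and (16). Integrating (17) along a segment gives, uniformly on $E_n$,
$$2\{\ell_n(\beta_0+\Delta)-\ell_n(\beta_0)\}=U_n^tI_n^{-1}U_n-\|I_n^{1/2}(\Delta-\Delta^*)\|^2+O(\lambda_n^{-1/7}). \tag{18}$$

Let $\tilde\Delta$ maximize the left side over $E_n$, and put $\tilde\beta=\beta_0+\tilde\Delta$. Comparison with $\Delta^*$ shows that $\|I_n^{1/2}(\tilde\Delta-\Delta^*)\|^2=O(\lambda_n^{-1/7})$. Thus $|\tilde\Delta|_n\to0$, the maximizer is interior, and $\nabla\ell_n(\tilde\beta)=0$. Now (17) gives
$$\|I_n^{4/7}(\tilde\Delta-\Delta^*)\|=O(\lambda_n^{-1/7}).$$
With (15), this proves (3) for $\tilde\beta$. Writing $D_n=U_n-G_n$, we also have
$$|U_n^tI_n^{-1}U_n-G_n^tI_n^{-1}G_n|\le2\|I_n^{-3/7}D_n\|\,\|I_n^{-4/7}G_n\|+\lambda_n^{-1/7}\|I_n^{-3/7}D_n\|^2 .$$
The right side is $O(\lambda_n^{-1/15})$ by Lemma 4. Hence (18) proves (4) with $\ell_n(\tilde\beta)$ in place of $\hat\ell_n$.

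*Step 2: the maximum is global.* Let $\|v\|\le r$ and $|v|_n\ge1/2$. Put $q=v^tI_nv$, $z_i=x_i^tv$ and $\tilde\eta_i=x_i^t\tilde\beta$. For $0\le\tau\le1$, subtracting $v^t\nabla\ell_n(\tilde\beta)=0$ yields
$$\begin{aligned}v^t\nabla\ell_n(\tilde\beta+\tau v)={}&M_n(\tilde\Delta+\tau v,v)-M_n(\tilde\Delta,v)\\&+\sum_{i\le n}z_i\{a(\tilde\eta_i+\tau z_i)-a(\tilde\eta_i)\}\{h(\eta_i)-h(\tilde\eta_i)\}-\Psi(\tau),\end{aligned} \tag{19}$$
where
$$\Psi(\tau)=\sum_{i\le n}z_i\,a(\tilde\eta_i+\tau z_i)\{h(\tilde\eta_i+\tau z_i)-h(\tilde\eta_i)\}.$$
Since $h$ is nondecreasing, $\Psi(\tau)\ge0$.

The following estimates are uniform in $v$ and $\tau$. Hölder's inequality gives $|v|_n^{7/3}\le q\|v\|^{1/3}$, so the two $M_n$ terms are $o(q)$ by Lemma 5. By (14),
$$\sum_{i\le n}z_i^2|x_i^t\tilde\Delta|\le\|X_nv\|_3^2\|X_n\tilde\Delta\|_3=o(q).$$
By Lemma 1, the sum displayed in (19) is therefore $o(q)$, and $\sum_iw(\tilde\eta_i)z_i^2=q+o(q)$. From (10) and (A.4),
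$$\Psi(\tau)\ge\tau\{1-o(1)\}q-Ldr\tau^2q\ge\tau q/2\qquad\text{for }\tau\le\tau_0=\min\{1,(4Ldr)^{-1}\}.$$
Integrating (19) over $[0,1]$, we obtain $\ell_n(\tilde\beta+v)-\ell_n(\tilde\beta)\le-\tau_0^2q/8$.

If $\beta\notin\beta_0+E_n$, then $|\beta-\tilde\beta|_n\ge1/2$. Consequently
$$\ell_n(\beta)-\ell_n(\tilde\beta)\le-\tfrac18\tau_0^2\lambda_n\min(\|\beta-\tilde\beta\|^2,1),\qquad\beta\in\Theta\setminus(\beta_0+E_n). \tag{20}$$
For bounded $\Theta$ this is immediate. For unbounded $\Theta$ the function $\ell_n$ is concave, and the bound on $\|v\|=1$ extends along rays. By (20), the maximizers over $\Theta$ are exactly those over $\beta_0+E_n$, and Step 1 applies to all of them. ∎

**Proof of Theorem 2.** In case (i), work in the model $\alpha\cup\{j\}$ and let $b$ be the coordinate vector of variable $j$. In case (ii), work in the model $\alpha$. Dropping the model from the notation, we have $V_n=1/(b^tI_n^{-1}b)$ in both cases.

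Put $\Gamma_n=I_n^{-1}G_n$. For $n\le n'$,
$$\operatorname{Cov}(V_nb^t\Gamma_n,\,V_{n'}b^t\Gamma_{n'})=V_nV_{n'}\,b^tI_{n'}^{-1}b=V_n.$$
This centered Gaussian sequence can thus be written as $V_nb^t\Gamma_n=W(V_n)$. Let the columns of $B$ be an orthonormal basis of $b^\perp$. Then
$$B(B^tI_nB)^{-1}B^t=I_n^{-1}-V_nI_n^{-1}bb^tI_n^{-1}. \tag{21}$$
In case (i), (4) and (21) give $Q_n=V_n(b^t\Gamma_n)^2+o(1)$, which is (5).

In case (ii), put $e_n=\hat\beta_n-\beta_0-\Gamma_n$ and $\Gamma_n^0=B(B^tI_nB)^{-1}B^tG_n$. By (21),
$$Q_n-V_n(b^t\Gamma_n)^2=2(\Gamma_n-\Gamma_n^0)^tI_ne_n+V_n(b^te_n)^2.$$
The last term is at most $e_n^tI_ne_n$, which tends to zero by (3). The first is at most $2(|\Gamma_n|_n+|\Gamma_n^0|_n)\|I_n^{4/7}e_n\|$ in absolute value. The operator Jensen inequality $B^tI_n^{6/7}B\le(B^tI_nB)^{6/7}$ (Bhatia (1997, Chapter V)) gives
$$|\Gamma_n^0|_n\le\|(B^tI_nB)^{-4/7}B^tG_n\|.$$
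Hence $|\Gamma_n|_n$ and $|\Gamma_n^0|_n$ tend to zero by (16), and (5) follows.

If (6) diverges, it also diverges with $c_n+1$ in place of $c_n$. Lemma 6 and (5) then give $Q_n>2c_n$ infinitely often. If (6) converges, then $c_n\to\infty$ because $V_n\to\infty$, and the series converges with $c_n-1$ in place of $c_n$. Thus $Q_n<2c_n$ eventually. The last assertion is Lemma 7(a). ∎

**Proof of Theorem 3.** Every parameter in the wrong model $\alpha$ is at distance at least $\min_{j\in\alpha_0}|\beta_{0j}|>0$ from $\beta_0$. Apply (20) in the correct model $\alpha\cup\alpha_0$, noting that $\beta_0+E_n$ shrinks to $\beta_0$. ∎

**Proof of Theorem 5.** Write $\mu_n=\lambda_{\min}(J_n)$. For each $\beta_0$ we have $K^{-1}J_n\le I_n\le KJ_n$. If $\mu_n\to\infty$, then (A.1)–(A.5) hold at every interior point of $\Theta$. In that case $\operatorname{tr}J_n/\operatorname{tr}J_{n-1}\to1$, so the second part of (9) is equivalent to (7) for $\operatorname{tr}J_n$.

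Suppose (9) holds. Then $\mu_n\to\infty$, since $c_n\ge c_1>0$. As $V_n(\alpha_0,j)=O(\operatorname{tr}J_n)$, Lemma 7(b) and Theorem 4 give strong consistency.

Conversely, suppose the criterion is strongly consistent at every interior point. Let $\theta_n$ be a unit eigenvector of $J_n$ for $\mu_n$.

First, $\mu_n\to\infty$. Otherwise any limit point $\theta$ of $\theta_n$ satisfies $\sum_im_i(\theta^tx_i)^2<\infty$. The squared Hellinger distances between the laws of $y_i$ under $0$ and under $\epsilon\theta$ are then summable. By Kakutani (1948), the two laws of the whole sequence are equivalent. For small $\epsilon>0$ both parameters are interior and their supports differ, which contradicts consistency at both.

Second, $c_n=o(\mu_n)$. Otherwise there are $K_0$, an index $j$ and a subsequence along which $\mu_n\le K_0c_n$ and $|\theta_{nj}|\ge p^{-1/2}$. Take
$$\beta_0=\epsilon(1,\ldots,1)^t,\qquad\beta_n=\beta_0-\epsilon\theta_n/\theta_{nj}.$$
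For small $\epsilon$, the point $\beta_n$ lies in $\Theta$, and its $j$th coordinate is zero. By Taylor's formula, the mean and variance of $\ell_n(\beta_0)-\ell_n(\beta_n)$ are at most
$$K(\beta_n-\beta_0)^tJ_n(\beta_n-\beta_0)\le Kp\epsilon^2\mu_n,$$
with $K$ independent of $\epsilon\le1$. Fix $\epsilon$ so that this is at most $c_n/4$ along the subsequence. There $c_n\to\infty$, so Chebyshev's inequality gives $\ell_n(\beta_0)-\ell_n(\beta_n)\le c_n/2$ with probability tending to one. By (4), $\hat\ell_n(\alpha_0)-\ell_n(\beta_0)=O_P(1)$. Hence $P\{S_n(\alpha_0\setminus\{j\})<S_n(\alpha_0)\}\to1$ along the subsequence, a contradiction.

Finally, take $\beta_0=0$. By Theorem 4, (7) holds for each $V_n(\emptyset,j)=w(0)(J_n)_{jj}$, and hence for their product. Each factor diverges, so $\operatorname{tr}J_n$ is bounded by a constant multiple of this product. Lemma 7(b) gives the second part of (9). ∎

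## 5. Discussion

In the setting of Theorem 5 we have $\operatorname{tr}J_n=O(n)$. Thus BIC is strongly consistent at all interior parameter values exactly when $\log n=o\{\lambda_{\min}(J_n)\}$.

In the same setting, with $\lambda_{\min}(J_n)\to\infty$, some criterion of the form (2) is strongly consistent at all these values exactly when
$$\log\log\operatorname{tr}J_n=o\{\lambda_{\min}(J_n)\}.$$
Under this condition, $c_n=2\log\log\operatorname{tr}J_n$ satisfies (9). Conversely, (9) and monotonicity force $e^{-c_n}\log\operatorname{tr}J_n$ to be bounded, so $c_n\ge\log\log\operatorname{tr}J_n-O(1)$.

For an example, take $m_i=1$, an intercept, and an indicator that equals one only when $i$ is a power of $2$. The eigenvalues of $J_n$ are of orders $n$ and $\log n$. Here BIC fails at some parameter values, whereas $c_n=2\log\log n$ succeeds at all of them. If the intercept is nonzero and the indicator is redundant, Theorem 4 shows that $c_n=2\log\log\log n$ is already enough.

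Some restriction on the design is needed for chi-squared behavior. Chardon, Pathak and Zhivotovskiy (2026) show that, for $n\ge p\ge3$, worst-case quantiles of the logistic likelihood ratio are of order $p\log(en/p)$. We do not claim that (A.4) is the weakest possible restriction, or that the exponents in Theorem 1 are optimal. Theorems 4 and 5 concern penalties proportional to the model dimension. For other penalties, (4) reduces the comparison of correct models to a Gaussian problem, up to an error $o(1)$.

## Appendix

We use Dudley's inequality in the following form (van der Vaart and Wellner (1996, Corollary 2.2.8)). Suppose a separable process $Z$ satisfies $P(|Z_s-Z_t|>x)\le2\exp\{-x^2/(2\rho(s,t)^2)\}$ for a semimetric $\rho$ with covering numbers $N(\epsilon)$. Then
$$E\sup_{\rho(s,t)\le\delta}|Z_s-Z_t|\le K\int_0^\delta[\log\{1+N(\epsilon)\}]^{1/2}d\epsilon. \tag{22}$$
For linear forms in independent, centered, uniformly sub-Gaussian variables, $\rho$ may be a constant multiple of any semimetric that dominates the $\ell^2$ distance between the coefficients.

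**Proof of Lemma 1.** If $T$ is compact, the bound on $w$, the Lipschitz bounds and sub-Gaussianity are immediate. Otherwise, a nonnegative function $f$ on $\mathbb R$ with $|f''|\le K$ satisfies $f'^2\le2Kf$. Apply this to $-\log h$ and $-\log(1-h)$. With $q=\min(h,1-h)$ and $\Lambda=\log(1/q)$, it gives
$$h'\le Kq\Lambda^{1/2},\qquad|h''|\le Kq\Lambda,\qquad a\le K\Lambda^{1/2}.$$
Thus $h'$, $w$ and $ah''$ are bounded. So are $a'=(\log h)''-\{\log(1-h)\}''$ and $w'=a'h'+ah''$.

Evaluate $q$, $\Lambda$ and $a$ at $\eta_i$. Then $|\xi_i|$ equals $a(1-q)\le K\Lambda^{1/2}$ with probability $q=e^{-\Lambda}$, and equals $aq\le K$ otherwise. Hence $E\exp(\xi_i^2/K^2)\le1+e$.

In both cases, (10) follows, after increasing $L$, from
$$a(t)\{h(t)-h(s)\}-w(s)(t-s)=\int_s^t\big[\{a(t)-a(u)\}h'(u)+w(u)-w(s)\big]du.\qquad∎$$

**Proof of Lemma 2.** Let $n\le n'$, $R=R_{nj}$ and $R'=R_{n'j}$. Separate the rows $i\le n$ from the others, and use $J_n\le R^{-1}$ and $J_{n'}-J_n=R'^{-1}-R^{-1}$. This gives
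$$\|A_{nj}-A_{n'j}\|_F^2\le\operatorname{tr}\{(R-R')R^{-1}(R-R')+R'(R'^{-1}-R^{-1})R'\}=\operatorname{tr}(R-R'),$$
which is (11). The semimetric $|t_{nj}-t_{n'j}|^{1/2}$ has covering numbers at most $1+p/\epsilon^2$. Applying (22) to each coordinate of $2^{j/2}A_{nj}^te$ proves (12). ∎

**Proof of Lemma 3.** Let $N_k$, $N_k'$ and $g_i$ be independent standard normal variables, for the moment independent of the data. Put
$$Z_k=\sum_ib_{ki}\xi_i+N_k,\qquad Z_k'=\sum_ib_{ki}w_i^{1/2}g_i+N_k'.$$
Fix $k_1\le k_2$ and a Borel set $A\subset\mathbb R^{k_2-k_1+1}$, and let $f(z)=P\{z+(N_{k_1},\ldots,N_{k_2})\in A\}$. Differentiation of the normal density shows that the third derivative of $f$ in direction $v$ is bounded by $\|v\|^3E|N_1^3-3N_1|$, whatever the dimension.

Replace the $\xi_i$ by $w_i^{1/2}g_i$ one at a time. The first two moments agree, so Taylor's formula bounds the difference between $P\{(Z_k)_{k_1\le k\le k_2}\in A\}$ and $P\{(Z'_k)_{k_1\le k\le k_2}\in A\}$ by
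$$K\sum_i\Big(\sum_{k\ge k_1}b_{ki}^2\Big)^{3/2}\le K\Big(\sum_{k\ge k_1}\|b_k\|_3^2\Big)^{3/2}.$$
The last step is Minkowski's inequality in $\ell^{3/2}$. The bound is uniform in $k_2$ and $A$. Hence the total variation distance between the laws of $(Z_k)_{k\ge k_1}$ and $(Z'_k)_{k\ge k_1}$ tends to zero as $k_1\to\infty$.

Goldstein's (1979) theorem states that two real random sequences with this property can be coupled so that, almost surely, they agree from some index on; see also Thorisson (2000, Chapter 4). Take such a coupling of $Z$ and $Z'$. Attach the data and $(N_k)$ to $Z$, and attach $(g_i)$ and $(N_k')$ to $Z'$, through their regular conditional distributions. For all large $k$, the sum in the lemma then equals $N_k'-N_k$. This is $O\{(\log k)^{1/2}\}$ by the Borel–Cantelli lemma. ∎

**Proof of Lemma 4.** Put $\delta_j=2^{-j/13}$ and $\sigma_j=2^{-j/2}\delta_j$. Divide $(0,p]$ into at most $K\delta_j^{-2}$ intervals of length at most $\delta_j^2$. For each interval containing some $t_{nj}$ with $n\ge n_0$, select one such $n$ and list the columns of $\sigma_j^{-1}A_{nj}$. Do this for every model $\alpha$, with $x_{i\alpha}$ in place of $x_i$. Enumerate all these columns as $b_1,b_2,\ldots$ in order of increasing $j$. At level $j$ we have $\log k\le K(j+1)$, and (14) gives
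$$\sum_k\|b_k\|_3^2\le K\sum_j\delta_j^{-2}\sigma_j^{-2}2^{-4j/3}=K\sum_j2^{-j/39}<\infty.$$

Apply Lemma 3, fix a model and drop it from the notation. Let $D_n=U_n-G_n$. At the selected indices, $\|R_{nj}D_n\|\le C\sigma_j(j+1)^{1/2}$. Let $\omega_j$ be the supremum of $\|R_{nj}D_n-R_{n'j}D_{n'}\|$ over $|t_{nj}-t_{n'j}|\le\delta_j^2$. Applying (12) separately to $(\xi_i)$ and $(w_i^{1/2}g_i)$ gives $E\omega_j\le K\sigma_j(j+1)^{1/2}$. Thus $\sum_j\omega_j/\{\sigma_j(j+1)^2\}<\infty$ almost surely, and
$$\sup_{n\ge n_0}\|R_{nj}D_n\|\le C\sigma_j(j+1)^2\quad\text{for all }j.$$
By (13), every eigenpair $(\mu,\theta)$ of $J_n$ satisfies $|\theta^tD_n|\le C\mu^{11/26}\log^2\mu$. Since $11/26<3/7$, we get $\|J_n^{-3/7}D_n\|\to0$, which is equivalent to (15).

For (16), use Lemma 2 with the vectors $w_i^{1/2}B^tx_i$, and with $e_i=g_i$, $\delta^2=p$ and $n'=0$. The same summation argument gives
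$$\sup_n\|(B^tI_nB+2^j)^{-1}B^tG_n\|\le C2^{-j/2}(j+1)^2.$$
By (13), $|\theta^tB^tG_n|\le C\mu^{1/2}\log^2\mu$ for every eigenpair of $B^tI_nB$ with $n\ge n_0$. Here $\mu\ge\lambda_n$, so $\mu^{-1/14}\log^2\mu\le K\lambda_n^{-1/15}$. ∎

**Proof of Lemma 5.** Extend $a$ from $T$ to an $L$-Lipschitz function on $\mathbb R$. This does not change $M_n$ in the stated range. Let
$$\mathcal V_j=\{2^{4j/7}A_{nj}\zeta:n\ge n_0,\ \|\zeta\|\le1\},\qquad\mathcal V=\bigcup_j\mathcal V_j.$$
By (14), $\mathcal V_j$ lies in the $\ell^3$ ball of radius $K2^{-2j/21}$. By (11), two of its members are at $\ell^2$ distance, and hence at $\ell^3$ distance, at most
$$K2^{j/14}\big(|t_{nj}-t_{n'j}|^{1/2}+\|\zeta-\zeta'\|\big).$$
For $0<\epsilon\le1$, all levels with $2^j>(K/\epsilon)^{21/2}$ lie in a single $\epsilon$-ball. Grids in $t_{nj}$ and $\zeta$ cover the remaining levels. The $\ell^3$ covering numbers of $\mathcal V$ are therefore at most $(K/\epsilon)^K$.

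For $l\ge0$ put
$$\mathcal U_l=\{X_nv:n\ge n_0,\ \lambda_n\ge2^l,\ |v|_n\le1\}.$$
If $|v|_n\le1$, the coefficient of $v$ along an eigenvector of $J_n$ with eigenvalue $\mu$ is at most $K\mu^{-3/7}$ in absolute value. By (13), $\mathcal U_l$ is contained in a fixed multiple of the $p$-fold sum $\mathcal V+\cdots+\mathcal V$. Its covering numbers are thus at most $(K/\epsilon)^K$, uniformly in $l$. By (14), it lies in the $\ell^3$ ball of radius $\rho_l=K2^{-2l/21}$.

For $k\ge0$ and $u,u'\in\mathcal U_l$ define
$$H_k(u,u')=2^{-k}\sum_i\varepsilon_i\{a(\eta_i+2^ku_i)-a(\eta_i)\}u_i'.$$
Coordinatewise products satisfy $\|uu'\|_2\le\|u\|_3\|u'\|_3$. The coefficient sequences at $(u,u')$ and $(\bar u,\bar u')$ are therefore at $\ell^2$ distance at most $L\rho_l(\|u-\bar u\|_3+\|u'-\bar u'\|_3)$. As $H_k(0,0)=0$, (22) gives
$$E\sup_{\mathcal U_l\times\mathcal U_l}|H_k|\le K2^{-4l/21}(l+1)^{1/2},$$
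uniformly in $k$. Hence
$$\sum_{k,l}2^{-k/3}2^{l/7}\sup_{\mathcal U_l\times\mathcal U_l}|H_k|<\infty\quad a.s.$$
Given $n$, $\Delta$ and $v\ne0$, choose $k$ and $l$ with $2^{k-1}\le1+|\Delta|_n<2^k$ and $2^l\le\lambda_n<2^{l+1}$. The lemma follows from
$$M_n(\Delta,v)=2^k|v|_n\,H_k(2^{-k}X_n\Delta,\ X_nv/|v|_n).\qquad∎$$

**Proof of Lemma 6.** Put $s_n=\log V_n$. Starting from any $n_1$, let $n_{k+1}$ be the first $n$ with $s_n\ge s_{n_k}+1/c_{n_k}$. Write $\gamma_k=c_{n_k}$ and $P_k=\gamma_k^{-1/2}e^{-\gamma_k}$. The function $c^{1/2}e^{-c}$ decreases on $[1,\infty)$. The terms of (6) with $n_k\le n<n_{k+1}$ therefore sum to at most $2P_k$, and those with $n_k<n\le n_{k+1}$ sum to at least $P_{k+1}$. So (6) converges if and only if $\sum_kP_k<\infty$.

By the reflection principle, the probability that $W(V_n)^2>2c_nV_n$ for some $n_k\le n<n_{k+1}$ is at most
$$4P\{N(0,1)>(2\gamma_ke^{-1/\gamma_k})^{1/2}\}\le KP_k.$$
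The Borel–Cantelli lemma settles the convergent case.

Suppose $\sum_kP_k=\infty$. The process $Y(s)=e^{-s/2}W(e^s)$ is a stationary Gaussian Markov process with correlation $e^{-|s-s'|/2}$. Kolmogorov's test (Itô and McKean (1965, Sections 1.8 and 4.12)) states the following. If $\varphi$ is positive and nondecreasing and $\int^\infty\varphi e^{-\varphi^2/2}ds=\infty$, then almost surely $Y(s)>\varphi(s)$ for arbitrarily large $s$.

Put $\tau_k=\sum_{l\le k}1/\gamma_l$, which diverges because $P_k\le1/\gamma_k$. Let $\varphi(s)=\varphi_k=(2\gamma_k)^{1/2}$ on $[\tau_{k-1},\tau_k)$. The integral in the test equals $\sqrt2\sum_kP_k=\infty$.

Fix $k_0$, and let $\sigma$ be the first $s\ge\tau_{k_0}$ with $Y(s)\ge\varphi(s)$. It is finite almost surely. On the event $\sigma\in[\tau_{k-1},\tau_k)$, put $u=\tau_k-\sigma\le1/\gamma_k$. Given the past at $\sigma$, the variable $Y(\tau_k)$ is normal with mean at least $e^{-u/2}\varphi_k$ and variance $1-e^{-u}$. Also
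$$\varphi_k(1-e^{-u/2})(1-e^{-u})^{-1/2}\le\varphi_k(u/2)^{1/2}\le1.$$
Hence $Y(\tau_k)>\varphi_k$ for some $k>k_0$ with probability at least $P\{N(0,1)>1\}$.

We have $s_{n_{k+1}}-s_{n_k}\ge\tau_{k+1}-\tau_k$, so the correlations of $(Y(s_{n_k}))$ do not exceed those of $(Y(\tau_k))$. By Slepian's (1962) inequality, lowering the correlations of standard normal variables cannot increase the probability that all stay below given levels. The same lower bound therefore holds for $Y(s_{n_k})$. Letting $k_0\to\infty$ shows that the event in the lemma has positive probability. It belongs to the tail $\sigma$-field of $W$, which is trivial, so its probability is one. ∎

**Proof of Lemma 7.** Write $f_n=c_n^{1/2}e^{-c_n}$ and $\delta_n=\log(V_n/V_{n-1})$.

(a) Clearly (7) implies convergence of (6). For the converse, choose from an orthonormal eigenbasis of $I_n$ the eigenpair $(\mu_n,\theta_n)$ that maximizes
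$$u_n=m_nw_n(\theta_n^tx_n)^2/\mu_n.$$
By (A.5), $u_n\le d/\log\log\mu_n\to0$. Since $m_nw_nx_n^tI_n^{-1}x_n\le pu_n$, we have $I_{n-1}\ge(1-pu_n)I_n$. This inequality passes to principal submatrices, so $\delta_n\le2pu_n$ for large $n$.

The terms of (7) with $\delta_n\le8pd/c_n$ are bounded by a constant multiple of those of (6). For the other terms $c_n>4\log\log\mu_n$, so $f_n\le e^{-c_n/2}\le(\log\mu_n)^{-2}$. Let $F(t)=1/\log t$, which is convex and decreasing on $(1,\infty)$. For these terms,
$$f_n\delta_n\le\frac{2pu_n}{\log^2\mu_n}\le-2p\operatorname{tr}\{F'(I_n)(I_n-I_{n-1})\}\le2p\{\operatorname{tr}F(I_{n-1})-\operatorname{tr}F(I_n)\}.$$
The last step uses the convexity of $A\mapsto\operatorname{tr}F(A)$, whose gradient is $F'(A)$. The final differences are nonnegative and telescope, so these terms are summable.

(b) Convergence of (7) forces $c_n\to\infty$, so $f_n$ is nonincreasing beyond some index $N$. Put $e_n=\log(V_n'/V_n)\le K$. Summation by parts gives
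$$\sum_{n=N+1}^{N'}f_n(e_n-e_{n-1})\le f_{N+1}(K-e_N)\qquad\text{for all }N'>N.$$
The partial sums of (7) for $V_n'$ are therefore bounded. ∎

**Verification of the conditions.** We take the four statements of Section 3 in turn.

1. If $h'>0$ and the $x_i$ are bounded, then $\inf_iw_i>0$ and $|\theta^tx_i|^3\le K|\theta^tx_i|^2$. This gives (A.4).
2. By (A.4), $(\theta^tx_n)^2\le(d\,\theta^tI_n\theta)^{2/3}$. Since $m_nw_n$ is bounded, (A.5) follows from (A.3).
3. The labels (C.·) refer to Qian and Wu (2006). Their (C.1) and (C.3) bound $(\log h)''$ and $\{\log(1-h)\}''$ on $\mathbb R$, as shown in the proof of their Lemma 1. Their (C.7) and (C.9) make every eigenvalue of $I_n$ of exact order $n$. Their (C.11) and (C.12) give $\sum_{i\le n}m_i(\|x_i\|^2+\|x_i\|^4)=O(n)$, and hence (A.4). Since $m_nw_n\le m_n^2a(\eta_n)^2$, their (C.8) gives $m_nw_nx_n^tI_n^{-1}x_n=o(1/\log\log n)$. The Cauchy–Schwarz inequality then yields (A.5).
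4. The logistic, normal and Gumbel densities are log-concave, and so are their distribution and survival functions. For the logit and probit links, the second derivatives in (A.1) lie in $[-1,0]$.
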